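# Optimal smoothing for generalized empirical likelihood with many weakly dependent moments

Claude

*Autonomous unpublished manuscript*

**AMS 2010 subject classifications:** primary 62G20; secondary 62C20, 62M15

**Keywords:** Adaptive estimation; Bandwidth selection; Many moment restrictions; Second-order minimax risk; Smoothed generalized empirical likelihood; Weak dependence

## Abstract

We study how the moment functions of a weakly dependent time series should be smoothed when a parameter of fixed dimension is estimated with $d$ over-identifying restrictions. The loss is the truncated squared distance from the infeasible optimally weighted estimator. Under cumulant conditions, with a root-$n$ consistent initial estimator and spectral smoothness $s\in(1/2,2]$, we derive a minimax lower bound over all estimators when $d\to\infty$ and $d=o(n)$. It is an explicit multiple of $(d/n)^{2s/(2s+1)}$. A single data-driven filter makes every smooth member of the generalized empirical likelihood family attain this bound, constant included and for all $s$, provided that $d/\log\log n\to\infty$ and $d\le n^{1/6-\varepsilon}$. A cross-fitted version allows $d\le n^{1/3-\varepsilon}$ under a mixing condition, and $d\le n^{1-\varepsilon}$ if convex concentration also holds. When $d=o(\log\log n)$, no estimator attains even the rate for all $s$.

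## 1. Introduction

Models of economic dynamics often supply many more moment restrictions than parameters. Let $X_1,\dots,X_n$ be a stretch of a stationary time series, and let $\theta_0\in\mathbb R^p$ satisfy
$$\mathrm E\{g(X_t,\theta_0)\}=0,$$
where $g$ takes values in $\mathbb R^r$ and $d=r-p\ge1$. The best combination of the restrictions depends on their long-run covariance matrix. The generalized method of moments (GMM) estimates this matrix with a kernel. Generalized empirical likelihood (GEL) does so implicitly, by smoothing the moment functions [11,17]. Both require a kernel and a bandwidth.

For fixed $r$, the two methods agree to first order, and Sueishi [19] showed that their common variance is the semiparametric efficiency bound. First-order theory cannot rank smoothing schemes, and the rule of Andrews [3] targets the covariance matrix rather than $\theta_0$. At second order, Anatolyev [2] computed the bias of smoothed GEL. Wilhelm [20] obtained a mean squared error expansion and a plug-in bandwidth for two-step GMM. The latter work is the closest to ours. It optimizes the bandwidth of a given kernel estimator, for fixed $r$ and known smoothness.

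For diverging $r$, Chang et al. [6] studied blockwise GEL, and Chang et al. [7] avoided the choice of a block length by ignoring the dependence in the criterion. Zhang, Shi, Tian and Xiao [21] replaced blocking by smoothing so that existing bandwidth rules could be used. They left open whether the rule of [3] suits GEL, and whether a uniformly optimal choice exists for the GEL family.

This paper answers both questions for fixed $p$, under the conditions of Section 2. The second-order risk is the same throughout the GEL family, and for the kernel used in [21] a bandwidth of the order given by [3] loses a factor of order $d^{1/3}$. We then derive a second-order lower bound for all estimators, and construct a filter that attains it without knowledge of the smoothness. The construction needs $d/\log\log n\to\infty$, together with the upper limits on $d$ stated in Theorems 3 and 5. If $d=o(\log\log n)$, adaptation is impossible. A growing number of moments is therefore what makes a uniformly optimal choice possible. We know of no earlier sharp second-order bound over all estimators in this model.

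Several of our tools come from nonparametric statistics. The Gaussian least favorable prior is Pinsker's [13], used for second-order semiparametric bounds in [9]. The shape of the optimal window is that of Sacks and Ylvisaker [15]. Our filter combines Lepskii's comparisons [12], Mallows averaging [10] and the penalty of Q-aggregation [8]; see [4] for the benefit of high dimension in aggregating means. The impossibility proof adapts the mixture argument of Spokoiny [18].

Section 2 gives the risk of smoothed GEL, and Section 3 gives the lower bound. The adaptive filter is studied in Section 4. Section 5 treats computation and larger values of $r$, and Section 6 concludes. The proofs are in the Appendix.

## 2. Smoothed generalized empirical likelihood

Throughout, $p$ is fixed, while $r$, $g$ and the law of the series may change with $n$. We take $n$ odd to simplify notation and put $\omega_k=2\pi k/n$. We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. The number $\varepsilon>0$ is arbitrary but fixed.

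A *filter* is a real even sequence $\kappa$, indexed by the integers modulo $n$, with $\sum_j\kappa_j=1$. It defines the smoothed moment function
$$m_t(\theta)=\sum_{u=1}^n\kappa_{t-u}\,g(X_u,\theta),$$
which is that of [2,17,21] with the sample wrapped at its ends. Let $\phi_k=\sum_j\kappa_j\cos(j\omega_k)$. The *window* of $\kappa$ is the probability vector $w_k\propto\phi_k^2$, $1\le k<n/2$. Conversely, we associate with a window $w$ the filter with $\phi_0=1$ and $\phi_k=(w_k/\max_lw_l)^{1/2}$.

Two kinds of filters, and their windows, will be called *basic*.

- A kernel filter with bandwidth $h$ has $\kappa_j\propto \mathsf k(j/h)$. Here $\mathsf k\ge0$ is even, compactly supported and of bounded variation, with positive integral.
- A band filter is associated with the uniform window $w_B$ on $B=B(N,i)=\{(i-1)N+1,\dots,iN\}$, where $i\le\log n$. Its bandwidth is $h=n/N$.

A *link* $\rho$ is a concave function on an open interval containing $0$. It is four times continuously differentiable near $0$, with $\rho'(0)\ne0$ and $\rho''(0)<0$. Empirical likelihood, exponential tilting and continuous updating all qualify. Given an initial estimator $\check\theta$, the smoothed GEL (SGEL) estimator is
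$$\hat\theta=\arg\min_{|\theta-\check\theta|\le n^{-1/2}\log n}\ \sup_\lambda\ \frac1n\sum_{t=1}^n\rho\{\lambda^\top m_t(\theta)\}.\tag{1}$$

Put $g_t=g(X_t,\theta_0)$, $G_t=\nabla_\theta g(X_t,\theta_0)$, $G=\mathrm EG_t$ and $\Gamma_j=\mathrm E(g_{t+j}g_t^\top)$. Define
$$F(\omega)=\sum_{j\in\mathbb Z}\Gamma_j\cos(j\omega),\qquad\Omega=F(0),\qquad J=G^\top\Omega^{-1}G.$$
Let $\xi_t$ stack $g_t$ and the columns of $G_t-G$. In the following conditions, $C_0$ is any fixed number exceeding a constant that depends only on $p$.

(A.1) The series is strictly stationary, and the eigenvalues of $\Omega$ and $G^\top G$ lie in $[1/C_0,C_0]$.

(A.2) For every $m\ge2$, with the supremum taken over unit vectors,
$$\sum_{t_2,\dots,t_m}(1+\max_i|t_i|)^{1/2}\sup_{v_1,\dots,v_m}\big|\mathrm{cum}(v_1^\top\xi_0,v_2^\top\xi_{t_2},\dots,v_m^\top\xi_{t_m})\big|\le(C_0m)^{C_0m}.$$

(A.3) On $|\theta-\theta_0|\le1/C_0$, $g$ is twice continuously differentiable in $\theta$ and $|\partial_j\partial_kg(X_t,\theta)|\le\sqrt r\,\Upsilon_t$, where $\mathrm E\Upsilon_t^m\le(C_0m)^{C_0m}$ for all $m$.

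(A.4) When computed from $m\le n$ consecutive observations, $\check\theta$ satisfies $\Pr(\sqrt m\,|\check\theta-\theta_0|>x)\le C_0/x$ for $x>0$.

(A.5) The absolute regularity coefficient of $(X_t)$ at lag $\lceil n^{4/5}\rceil$ is at most $C_0/\log^2n$.

(A.6) Every convex 1-Lipschitz function $f$ of $(g_1,\dots,g_n)$ satisfies $\Pr(|f-\mathrm Ef|\ge x)\le2\exp(-x^2/C_0)$.

Conditions (A.5) and (A.6) are needed only in Section 5. Condition (A.2) holds for linear processes with independent sub-exponential innovation coordinates and coefficient matrices $\Psi_j$ such that $\sum(1+|j|)^{1/2}\|\Psi_j\|$ is bounded. It also holds for linear instrumental variable moments of a Gaussian series whose autocovariances are summable in the same sense.

The infeasible optimally weighted estimator is $\tilde\theta=\theta_0-J^{-1}G^\top\Omega^{-1}n^{-1}\sum_tg_t$. We measure the cost of not knowing the weights by
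$$\ell(\hat\theta)=n(\hat\theta-\tilde\theta)^\top J(\hat\theta-\tilde\theta).$$
First-order efficiency means that $\ell(\hat\theta)\to0$ in probability. Since GEL estimators need not have moments, we truncate the normalized loss, as is usual in asymptotic minimax theory. Define
$$b(\omega)=J^{-1/2}G^\top\Omega^{-1}F(\omega)\big(\Omega^{-1}-\Omega^{-1}GJ^{-1}G^\top\Omega^{-1}\big)^{1/2}.\tag{2}$$
This is the standardized co-spectrum between the efficient score and the over-identifying directions, and $b(0)=0$. For a window $w$, put
$$R(w)=\Big|\sum_kw_kb(\omega_k)\Big|^2+v(w),\qquad v(w)=\frac{pd}2|w|^2.$$

**Theorem 1.** *Assume (A.1)–(A.4), and take a basic filter with $rn^\varepsilon\le h\le n^{1-\varepsilon}/r^3$. Then, for every link,*
$$\lim_{z\to\infty}\limsup_{n\to\infty}\big|\mathrm E\min\{\ell(\hat\theta)/R(w),z\}-1\big|=0.$$
*Moreover, with $U=\sqrt nJ^{1/2}(\tilde\theta-\theta_0)$, there is a random vector $D$, not depending on the link, such that*
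$$\sqrt nJ^{1/2}(\hat\theta-\theta_0)=U+D+o_p\{R(w)^{1/2}\},\qquad\mathrm E|U+D|^2=\mathrm E|U|^2+\{1+o(1)\}R(w).$$

Thus $R(w)$ is also the excess mean squared error of the stochastic expansion. The factor $d$ in $v(w)$ has a counterpart for GMM in [20].

Consider the truncated kernel used in [21], which averages $m=2h+1$ observations. Let $b_1$ be (2) with $F(\omega)$ replaced by $\sum|j|\Gamma_j$. Suppose that $r\le n^{1/5}$, that $\sum j^2\|\Gamma_j\|$ is bounded, and that $|b_1|$ is bounded away from zero. The implied lag window is Bartlett's, so
$$R(w)\sim\frac{|b_1|^2}{m^2}+\frac{2pdm}{3n}.$$
The best choice is $m\sim\{3|b_1|^2n/(pd)\}^{1/3}$ for all links, with risk of order $(d/n)^{2/3}$. A bandwidth of order $n^{1/3}$ gives risk of order $dn^{-2/3}$.

## 3. Second-order efficiency bound

We now compare all estimators, that is, all measurable functions of the data, with $g$ known. For $s\in(1/2,2]$ and $M>0$, let $\mathcal P_n(s,M)$ be the class of models satisfying (A.1)–(A.4) and
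$$|b(\omega)|\le M|\omega|^s,\qquad|\omega|\le\pi.$$
A bound on $\sum|j|^s\|\Gamma_j\|$ implies this inequality for some $M$. Define
$$h_*=\left\{\frac{sM^2n}{\pi(s+1)(2s+1)pd}\right\}^{1/(2s+1)},\qquad R_*=R_*(s,M)=\frac{M^2h_*^{-2s}}{2s+1}.\tag{3}$$

**Theorem 2.** *If $d\to\infty$ and $d=o(n)$, then*
$$\lim_{z\to\infty}\liminf_{n\to\infty}\ \inf_{\hat\theta}\sup_{\mathcal P_n(s,M)}\mathrm E\min\{\ell(\hat\theta)/R_*,z\}\ge1,$$
*and*
$$\inf_{\hat\theta}\sup_{\mathcal P_n(s,M)}n\,\mathrm E\{(\hat\theta-\theta_0)^\top J(\hat\theta-\theta_0)\}\ge p+\{1-o(1)\}R_*.$$
*Both bounds remain true when the class is further restricted by (A.5) and (A.6).*

The number $R_*$ is asymptotically the worst value of $R(w)$ for the window $w_k\propto\{1-(h_*\omega_k)^s\}_+$. For $s=2$, this is the window of the quadratic spectral kernel. For a scalar function at a point, linear smoothers are not asymptotically minimax [14]. They become minimax here because a Gaussian prior on $pd$ coordinates concentrates on a sphere.

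## 4. Adaptively smoothed generalized empirical likelihood

The optimal window depends on $s$ and $M$, and we now estimate it. Suppose that $d/\log\log n\to\infty$, and choose powers of two $\Lambda=\Lambda_n$ such that
$$\Lambda\to\infty,\qquad\Lambda\le\log\log n,\qquad\Lambda^{32}(\log\log n)/d\to0.\tag{4}$$
Let $N_-$ and $N_+$ be the largest powers of two not exceeding $(rn)^{1/2}$ and $r^{1/5}n^{4/5}\log n$, respectively. From now on, $N$ and $N'$ denote powers of two that are at least $N_-$.

Let $\hat G=n^{-1}\sum_t\nabla_\theta g(X_t,\check\theta)$ and $\check f_k=n^{-1/2}\sum_tg(X_t,\check\theta)e^{-\mathrm it\omega_k}$. For $B=B(N,i)$, put
$$\hat S_B=\frac1N\sum_{k\in B}\mathrm{Re}(\check f_k\check f_k^*),\qquad\hat A_B=\hat A_{N,i}=(\hat G^\top\hat S_B^{-1}\hat G)^{-1}\hat G^\top\hat S_B^{-1},\qquad v_B=v_N=\frac{pd}{2N}.$$
With $\hat\Omega=\hat S_{B(N_-,1)}$, write $|A|_*^2=\mathrm{tr}(\hat G^\top\hat\Omega^{-1}\hat G\,A\hat\Omega A^\top)$. The window is built in three steps.

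(i) Compute $\hat t_N=2|\hat A_{2N,1}-\hat A_{N,1}|_*^2/v_N-1$. For $N<N_+$, let $\hat\Pi_N$ be the point of $[0,1]$ nearest to $\Lambda\max_{N'\le\Lambda N}\hat t_{N'}-1$. Set $\hat\Pi_{N_-/2}=0$, $\hat\Pi_{N_+}=1$ and $\hat\pi_N=\hat\Pi_N-\hat\Pi_{N/2}$.

(ii) For each $N\le N_+$, let $\hat\alpha_N$ minimize, over probability vectors $\alpha$ of length $\Lambda^2$,
$$\hat C_N(\alpha)=\Big|\sum_i\alpha_i\hat A_{N,i}-\hat A_{N,1}\Big|_*^2+2v_N\alpha_1+\Lambda^{-2}\sum_i\alpha_i|\hat A_{N,i}-\hat A_{N,1}|_*^2.$$

(iii) Put $\hat c_{B(N,i)}=\hat\pi_N\hat\alpha_{N,i}$ and $\hat w=\sum_B\hat c_Bw_B$.

Step (i) locates scales at which the first band has negligible bias. Step (ii) uses that band as a pilot to estimate the risk of every window. The pilot is noisy, but the risk estimate averages its noise over $pd$ coordinates.

**Theorem 3.** *Suppose that $d/\log\log n\to\infty$ and $r\le n^{1/6-\varepsilon}$. Let $\hat\theta$ be the estimator (1), with any link and with the filter associated with $\hat w$. Then, for all $s\in(1/2,2]$, $M>0$ and $z>0$,*
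$$\limsup_{n\to\infty}\sup_{\mathcal P_n(s,M)}\mathrm E\min\{\ell(\hat\theta)/R_*(s,M),z\}\le1.\tag{5}$$

By Theorem 2, no choice of kernel, bandwidth, link or estimation method improves on (5). The next result shows that $\log\log n$ is the right threshold.

**Theorem 4.** *Let $1\le d=o(\log\log n)$ and $M>0$. There is no sequence of estimators such that, for each $s\in[1,2]$, the ratio $\ell(\hat\theta)/R_*(s,M)$ is bounded in probability uniformly over $\mathcal P_n(s,M)$.*

For known $s$ the rate remains attainable, by Theorem 1 applied to $B(N,1)$ with $N\asymp n/h_*$. The obstacle is ignorance of the smoothness.

## 5. Implementation issues

Computing $\hat w$ takes one Fourier transform of the moment series, $O(\Lambda^2\log n)$ matrix inversions and $O(\log n)$ small convex quadratic programs. The saddle point problem is solved only once.

The restriction $r\le n^{1/6-\varepsilon}$ ensures that terms of order $r/\sqrt n$, such as the third-moment bias in [2], are negligible. For larger $r$ we use cross-fitting with neighboring blocks left out, as in [16].

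Split $\{1,\dots,n\}$ into $L=\lceil\log n\rceil$ consecutive intervals $I_l$ of nearly equal length. Let $H_l$ be the complement of $I_{l-1}\cup I_l\cup I_{l+1}$. Compute $\check\theta_l$ from the first or the last third of the sample, choosing one that lies in $H_l$. Define $\hat A_B^{H_l}$ like $\hat A_B$, but with $\check\theta_l$ and with sums over $H_l$ normalized by $|H_l|$; the frequencies are unchanged. With the coefficients $\hat c_B$ of Section 4, put
$$\hat\theta^{\rm cf}=\frac1n\sum_{l=1}^L\sum_{t\in I_l}\Big\{\check\theta_l-\sum_B\hat c_B\hat A_B^{H_l}g(X_t,\check\theta_l)\Big\}.$$

**Theorem 5.** *Suppose that $d/\log\log n\to\infty$. Then (5) holds for $\hat\theta^{\rm cf}$ in each of the following cases:*

*(a) $r\le n^{1/3-\varepsilon}$, and the class is restricted by (A.5);*

*(b) $r\le n^{1-\varepsilon}$, and the class is restricted by (A.5) and (A.6).*

## 6. Conclusion

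Within the ranges of Theorems 3 and 5, the minimax second-order cost of unknown serial dependence is asymptotically $R_*$, and it can be attained without knowing the smoothness. With $o(\log\log n)$ over-identifying restrictions, even the rate cannot be attained adaptively.

The results are asymptotic, and (4) is not offered as finite-sample advice. We have not treated a growing number of parameters, penalization, or the boundary case $d\asymp\log\log n$.

## Appendix

We argue along an arbitrary sequence of models, which yields uniformity over the classes. The positive constants $C$ and $c$ may change from line to line. We write $\lesssim$ for an inequality up to a power of $\log n$. We write $V\prec V'$ if, for every $\delta>0$, $|V|\le n^\delta V'$ with probability approaching one (w.p.a.1), simultaneously for all indices involved. The symbol $O_\prec$ is used accordingly.

The procedures and the loss are equivariant under linear changes of $g$ and $\theta$, except that the ball in (1) becomes an ellipsoid. We may therefore assume $\Omega=I_r$ and $G=(I_p,0)^\top$. Subscripts $e$ and $x$ denote the first $p$ and the last $d$ coordinates. With $Z=n^{-1/2}\sum_tg_t$, we have $\sqrt n(\tilde\theta-\theta_0)=-Z_e$, and $b$ is identified with $F_{ex}$. By (A.2), $\|F(\omega)-I\|\le C|\omega|^{1/2}$.

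For a filter with window $w$, put
$$\gamma=\Big(2\sum_{1\le k<n/2}\phi_k^2\Big)^{-1/2},\qquad a_j=\gamma\sqrt n(\kappa_j-1/n),\qquad q_j=\sum_kw_k\cos(j\omega_k).$$
Then $\sum a_j=\sum q_j=0$, $|a|=1$ and $|q_j|\le1$. For $H=\{1,\dots,n\}$ or $H=H_l$, define
$$S^H(w)=\frac1{|H|}\sum_{t,u\in H}q_{t-u}g_tg_u^\top,\qquad\zeta^H(w)=S^H_{ex}(w)-\mathrm ES^H_{ex}(w).$$
We omit $H$ for the full sample. In that case Parseval's identity gives $S(w)=n^{-1}\sum_ty_ty_t^\top$, where $y_t=\sum_ua_{t-u}g_u$.

Summation by parts for kernels, and the geometric series for bands, show that a basic filter satisfies $|w|^2\asymp\gamma^2\asymp h/n$ and
$$\|a\|_1\lesssim h^{1/2},\quad\|a\|_\infty\lesssim h^{-1/2},\quad|q_j|\lesssim\frac h{h+|j|}\ \ (|j|<n/2),\quad w_k\lesssim\frac{h/n}{(1+h\omega_k)^2}.\tag{6}$$
A *family* is a deterministic set of at most $\log^2n$ basic windows with bandwidths in $[h_-,h_+]$, where $h_-\ge n^c$ and $rh_+\le n^{1-c}$. The bands of Section 4 form a family when $r\le n^{1-\varepsilon}$.

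### A.1. Preliminary lemmas

In this subsection, (A.1)–(A.4) hold and the basic windows belong to a family.

**Lemma A.1.** *Let $v,v',v_i$ be unit vectors.*

*(i) Consider the quadratic statistics $(n/h)^{1/2}|H|^{-1}\sum_{t,u\in H}q_{t-u}(v^\top\xi_t)(v'^\top\xi_u)$ and the linear statistics $n^{-1/2}\sum_tc_tv^\top\xi_t$, with $|c_t|\le1$. A joint cumulant of any $m\ge2$ of them is at most $(m\log n)^{Cm}(h_+/n)^{m/2-1}$ in absolute value.*

*(ii) The variables $y^i_t=\sum_ua^i_{t-u}v_i^\top\xi_u$ have bounded moments of every order. The average $n^{-1}\sum_ty^1_ty^2_ty^3_t$ has absolute mean $\lesssim h_-^{-1/2}$ and variance $\lesssim h_+/n$.*

**Proof.** (i) A joint cumulant of products is the sum, over indecomposable partitions of the factors, of the products of the block cumulants [5, Theorem 2.3.2]. There are at most $(2m)^{2m}$ partitions, and singletons contribute zero. Regard the blocks as vertices and the quadratic statistics as edges. This graph is connected, so it has a spanning tree.

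The coefficients of a quadratic statistic are at most $C(nh)^{-1/2}$, and their absolute row sums are $\lesssim(h/n)^{1/2}$. Use the first bound off the tree and the second on it. Summing from the leaves with (A.2) gives
$$(m\log n)^{Cm}\,n^{1-m/2}\prod_{\text{tree}}h^{1/2}\prod_{\text{other edges}}h^{-1/2}.$$
If there are at most $m-1$ blocks, the tree has at most $m-2$ edges and we are done. Otherwise all statistics are quadratic and all blocks are pairs. The graph is then a cycle, and we omit from the tree the edge with the largest $h$.

(ii) Apply Cauchy–Schwarz to two filters and the supremum norm to the rest. By (A.2), a joint cumulant of the $y^i$ at any times is at most $C\prod_{i\ge3}\|a^i\|_\infty$. This bounds the moments and the mean. In the covariance between the products at times $t$ and $t'$, some block meets both times. Its cumulant sums over $t'$ to at most $C\max_i\|a^i\|_1^2\lesssim h_+$. □

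**Lemma A.2.** *In operator norm,*
$$\mathrm ES^H(w)=\sum_kw_kF(\omega_k)+O(n^{-1/2}),\qquad\Big\|\sum_kw_kF(\omega_k)-I\Big\|\lesssim h^{-1/2},$$
$$\mathrm{cov}\{\mathrm{vec}\,\zeta^H(w),\mathrm{vec}\,\zeta^H(w')\}=\frac n{2|H|}\langle w,w'\rangle I_{pd}+O(n^{-c}|w||w'|).$$

**Proof.** The mean is $\sum_jq_j\Gamma_j|H\cap(H+j)|/|H|$, and the last ratio is $1+O\{(|j|/n)^{1/2}\}$. The first two claims follow from (A.2) and (6).

For the covariance, fix unit directions in the $e$ and $x$ coordinates. The fourth cumulant contributes $O(1/n)$. Each of the two pairings has the form
$$|H|^{-2}\sum_{j,j'\in\mathbb Z}\varrho(j)\varrho'(j')\sum_{|u|<n/2}q_uq'_{u-j+j'}\,\nu(u,j,j').$$
Here $\varrho$ and $\varrho'$ are scalar cross-covariances, and the count $\nu$ equals $|H|\,[1+O\{(|u|+|j|+|j'|)^{1/2}n^{-1/2}\}]$. We have
$$\sum_uq_uq'_{u-m}=\frac n2\sum_kw_kw'_k\cos(m\omega_k).$$
By (6), $\sum_uq_u^2|u|\lesssim h^2$ and $\sum_kw_k^2\omega_k\lesssim|w|^2/h$. Replace $\nu$ by $|H|$ and the cosine by $1$. By Cauchy–Schwarz and (A.2), the total error is $\lesssim\{(h/n)^{1/2}+h^{-1/2}\}|w||w'|$. Finally, $\Omega_{ee}=I$ and $\Omega_{xx}=I$ give the main term for one pairing, and $\Omega_{ex}=0$ removes it for the other. □

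Put $Z_l=n^{-1/2}\sum_{t\in I_l}g_t$. We use two versions of the noise term:
$$Y(w)=\zeta(w)Z_x\quad(\text{when }r\le n^{-c}h_-),\qquad\text{or}\qquad Y(w)=\sum_l\zeta^{H_l}(w)Z_{l,x}.\tag{7}$$

**Lemma A.3.** *For either version, any deterministic matrix $\beta$ and any real numbers $c_w$,*
$$\mathrm E\Big|\beta Z_x+\sum_wc_wY(w)\Big|^2=\{1+o(1)\}\Big\{|\beta|^2+v\Big(\sum_wc_ww\Big)\Big\}+O(n^{-c})\Big\{\sum_w|c_w|v(w)^{1/2}\Big\}^2.$$

**Proof.** Treat the first version as having one fold. By (A.2), $\mathrm{cov}(Z_l,Z_{l'})=\mathbf 1(l=l')(|I_l|/n)I+O(n^{-1/2})$.

Let $\zeta,\zeta'$ be corresponding rows of $\zeta^{H_l}(w),\zeta^{H_{l'}}(w')$, and put $z=Z_{l,x}$, $z'=Z_{l',x}$. Then $\mathrm E(\zeta^\top z\,\zeta'^\top z')$ equals
$$\mathrm{tr}\{\mathrm{cov}(\zeta,\zeta')\mathrm{cov}(z',z)\}+\mathrm{tr}\{\mathrm{cov}(\zeta,z')\mathrm{cov}(\zeta',z)\}+\mathrm E(\zeta^\top z)\mathrm E(\zeta'^\top z')+\sum_{i,j}\mathrm{cum}(\zeta_i,z_i,\zeta'_j,z'_j).$$
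By Lemmas A.1 and A.2, the first term gives the stated main term. We show that the others are $O(n^{-c})\,r(hh')^{1/2}/n$.

Summability of third cumulants gives $\|\mathrm{cov}(\zeta,z')\|\le Cn^{-1/2}$, so the second term is $O(r/n)$. The third is $O(r^2/n)$, which suffices for the first version. In the second version, $H_l$ and $I_l$ are separated by about $n/L$, and the weight in (A.2) improves this bound to $\lesssim r^2/n^2$. By Lemma A.1, the fourth term is $\lesssim r^2(hh')^{1/2}h_+/n^2$.

Finally, Lemma A.1 with $m=3$ bounds the cross moment of $\beta Z_x$ and $Y(w)$ by $\lesssim|\beta|rh/n$, which is at most $n^{-c}|\beta|v(w)^{1/2}$. □

**Lemma A.4.** *Suppose that $r\le n^{-c}h_-$ and $r^3h_+\le n^{1-c}$. Take a basic filter, or the filter associated with a possibly random mixture $w$ of disjoint band windows of the family. With $S=S(w)$ and $\sigma^2=rh_+/n$,*
$$\sqrt n(\hat\theta-\tilde\theta)=S_{ex}Z_x+O_p\{n^{-c}(\sigma+|S_{ex}|)\}.$$

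**Proof.** Put $K=n/h_+$ and $\epsilon=(r/h_-)^{1/2}+(r^3/K)^{1/2}=O(n^{-c})$. Then $\gamma\le CK^{-1/2}$ and $\sigma^2+r/\sqrt n\le C\sigma\epsilon$. For a mixture $\sum c_Bw_B$, we have $a=\sum c_B^{1/2}a_B$ and $S=\sum c_BS(w_B)$. Hence the bounds below hold uniformly in the mixing weights.

Rescale the link so that $\rho'(0)=\rho''(0)=-1$. Write $\tau=\sqrt n(\theta-\theta_0)$, and replace $m_t$ by
$$u_t=\gamma\sqrt n\,m_t(\theta)=\gamma Z(\theta)+y_t(\theta).$$
Here $Z(\theta)$ and $y_t(\theta)$ are $Z$ and $y_t$ evaluated at $\theta$. Taylor's formula, $\sum a_j=0$, (6) and Lemma A.1 give, uniformly over the domain in (1),
$$|Z(\theta)-Z-G\tau|+|\nabla_\tau Z(\theta)-G|+|y_t(\theta)-y_t|\prec(r/n)^{1/2}.$$
They also give $|\nabla_\theta y_t(\theta)-\nabla_\theta y_t(\theta_0)|\prec\sigma$, $|u_t-y_t|\prec\sigma$ and $u_{t,i}\prec1$.

Bound means in operator norm and fluctuations in Frobenius norm. Lemmas A.1 and A.2 then yield, for $i,j\le p$ and $V=n^{-1}\sum u_tu_t^\top$,
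$$\|S-I\|+\|V-I\|+\Big\|\frac1n\sum_tu_{t,i}u_tu_t^\top\Big\|\prec\frac\epsilon{\sqrt r},\qquad\Big\|\frac1n\sum_t\partial_jy_t(\theta)\,\partial_jy_t(\theta)^\top\Big\|\prec1.\tag{8}$$
Moreover, $V=S+\gamma^2Z(\theta)Z(\theta)^\top+O_\prec\{(r/n)^{1/2}\}$.

For small $\delta$, on the ball $|\lambda|\le n^\delta\gamma\sqrt r$ we have $\max_t|\lambda^\top u_t|=o_p(1)$. On this ball the objective is therefore strictly concave and at most $\rho(0)-\gamma\lambda^\top Z(\theta)-|\lambda|^2/4$. It thus has an interior maximizer with $|\lambda|\prec\gamma\sqrt r$. By concavity this maximizer is global, and by the implicit function theorem it is differentiable in $\theta$.

With $\mu=-\lambda/\gamma$, the first-order condition reads
$$V\mu=Z(\theta)-E,\qquad E=\frac1{n\gamma}\sum_t\Big\{\tfrac12\rho'''(0)(\lambda^\top u_t)^2+O(|\lambda^\top u_t|^3)\Big\}u_t.$$
Since $\lambda^\top u_t\prec\gamma r$, Cauchy–Schwarz gives $|E|\prec\gamma r^{3/2}\le C\epsilon$. Thus $|\mu_x-Z_x|\prec\epsilon$ and $|\mu_e|\prec1$. For the first $p$ coordinates, (8) gives the sharper bound $|E_e|\prec\gamma\sqrt r\,\epsilon+\gamma^2r^2\le C\sigma\epsilon$. The first $p$ equations become
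$$S_{ee}\mu_e=\tau-\tau_*+O_\prec\{\epsilon(\sigma+|S_{ex}|)\},\qquad\tau_*=-Z_e+S_{ex}Z_x.$$

Let $Q(\tau)$ be the profiled objective. The envelope theorem and $\sum_t\nabla_\theta y_t(\theta)=0$ give
$$\frac{\nabla Q}{\gamma^2}=-\frac1n\sum_t\rho'(\lambda^\top u_t)\,\nabla_\tau Z(\theta)^\top\mu-\frac1{\gamma n^{3/2}}\sum_t\{\rho'(\lambda^\top u_t)+1\}\nabla_\theta y_t(\theta)^\top\mu.$$
The average of $\rho'$ is $-1+O_\prec(\sigma^2)$. By (8), the second term is $O_\prec(r/\sqrt n)$. Therefore
$$\nabla Q(\tau)/\gamma^2=S_{ee}^{-1}(\tau-\tau_*)+O_\prec\{\epsilon(\sigma+|S_{ex}|)\}.$$
By (8), $\tau_*=O_p(1)$, so $\tau_*$ lies in the convex domain w.p.a.1. The minimizer $\hat\tau$ then satisfies $\nabla Q(\hat\tau)^\top(\hat\tau-\tau_*)\le0$, which proves the lemma. □

### A.2. Proof of Theorem 1

Take $D=S_{ex}Z_x$. Lemmas A.2–A.4 give the expansion and $\mathrm E|D|^2\sim R(w)$.

For the first assertion it remains to show that $\mathrm E|D|^4\le CR(w)^2$. For the part $(\mathrm ES_{ex})Z_x$, this follows from (A.2). For $\zeta Z_x/v(w)^{1/2}$, expand the fourth moment in cumulants. By Lemma A.1, the partitions of the eight centered factors that are not pairings contribute $\lesssim r^2h/n\le n^{-c}$. The pairings give the fourth moment of a Gaussian quadratic form with bounded second moment, which is bounded.

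For the last assertion we need $\mathrm E(Z_e^\top D)=o\{R(w)\}$. The part involving $\mathrm ES_{ex}$ is $O(n^{-1/2}|\mathrm ES_{ex}|)$, which is small enough. The rest is $\sum_{i,j}\mathrm{cum}(Z_{e,i},\zeta_{ij},Z_{x,j})$.

Each summand consists of a fourth cumulant term of size $O(1/n)$ and two terms of the form $n^{-2}\sum_{t,u}q_{t-u}\varrho_t\varrho'_u$. Here $\varrho_t$ and $\varrho'_t$ are covariances between coordinates of $g_t$ and of $\sum_ug_u$. They are constant in $t$ up to $O\{\min(t,n+1-t)^{-1/2}\}$. Because $\sum q_j=0$, the constants drop out, and these terms are $\lesssim h/n^2$. The total is $O(r/n)=o\{R(w)\}$. □

### A.3. Other subsidiary results

We use the following inequality of Adamczak [1]. If a centered vector $V$ has the concentration property in (A.6), then for every matrix $A$,
$$\Pr(|V^\top AV-\mathrm EV^\top AV|>x)\le2\exp\{-c\min(x^2/|A|^2,\,x/\|A\|)\}.\tag{9}$$

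In this subsection the models belong to $\mathcal P_n(s,M)$ and (4) holds. We assume either that $r\le n^{1/3-\varepsilon}$, or that $r\le n^{1-\varepsilon}$ and (A.6) holds. For a band $B$, write $\zeta_B=\zeta(w_B)$, let $F_B$ be the average of $F(\omega_k)$ over $B$, and put $\beta_B=F_{B,ex}F_{B,xx}^{-1}$. By Lemma A.2,
$$\beta_B=F_{B,ex}\{I+O(n^{-c})\}.\tag{10}$$

**Lemma A.5.** *W.p.a.1, for all $B$ and $H$,*
$$\big|\hat A_B^H-(I_p,\,-\beta_B-\zeta_B^H)\big|\le n^{-c}v_B^{1/2},$$
*and $|A|_*^2=\{1+O(n^{-c})\}|A|^2$ uniformly in $A$.*

**Proof.** Let $S=S^H(w_B)$. Lemma A.1 gives $\|S-\mathrm ES\|\prec r/\sqrt N$. Under (A.6), for a unit vector $v$, the matrix of the quadratic form $v^\top Sv$ has $\|A\|+|A|^2\le C/N$. Applying (9) on a $1/4$-net of size $9^r$ gives $\|S-\mathrm ES\|\prec(r/N)^{1/2}$. Since $N\ge N_-$, in both cases $\|S-I\|\le n^{-c}$ w.p.a.1.

Evaluating the moments at the initial estimator changes the $k$th Fourier coefficient, which is $O_\prec(\sqrt r)$, by two terms. The first comes from the constant $G(\check\theta-\theta_0)$ on $H$ and is $O_\prec(1/k)$. The second is $O_\prec\{(r/n)^{1/2}\}$. The triangle inequality for the first and Cauchy–Schwarz for the second give
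$$\|\hat S_B^H-S\|\prec\sqrt r/N+(r/n)^{1/2}.$$
Also $|\hat G-G|\prec(r/n)^{1/2}$. These bounds prove the second claim. Up to the permitted error, they also let us replace $\hat A_B^H$ by
$$(G^\top S^{-1}G)^{-1}G^\top S^{-1}=(I_p,\,-S_{ex}S_{xx}^{-1}).$$
Finally,
$$S_{ex}S_{xx}^{-1}-\beta_B=\{\zeta_B^H-\beta_B(S_{xx}-\mathrm ES_{xx})+O(n^{-1/2})\}S_{xx}^{-1}.$$
By Lemma A.1, $|\zeta_B^H|\prec v_B^{1/2}$ and $|\beta_B(S_{xx}-\mathrm ES_{xx})|\prec|\beta_B|v_B^{1/2}$. Since $|\beta_B|\le n^{-c}$, the first claim follows. □

**Lemma A.6.** *Let $\eta=C_1\{(\log\log n)/d\}^{1/2}+1/\log n$, with $C_1$ large. W.p.a.1, for all bands $B,B',B''$,*
$$\Big|\langle\zeta_B,\zeta_{B'}\rangle-\frac{pd}2\langle w_B,w_{B'}\rangle\Big|\le\eta(v_Bv_{B'})^{1/2},\qquad|\langle\zeta_B,\beta_{B'}-\beta_{B''}\rangle|\le\eta v_B^{1/2}|\beta_{B'}-\beta_{B''}|.$$

**Proof.** Let $W$ be one of these inner products, centered and divided by the factor multiplying $\eta$. Put $m=2\lceil\log\log n\rceil$. Replace the $\zeta_B$ by Gaussian matrices with the same covariances. By the moment–cumulant formula and Lemma A.1, this changes $\mathrm EW^m$ by at most $(m\log n)^{Cm}n^{-c}\le n^{-c/2}$.

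In the Gaussian case, Lemma A.2 together with (9), or with the normal tail for the linear statistic, gives $(\mathrm EW^m)^{1/m}\le C(m/d)^{1/2}$. In general, therefore,
$$(\mathrm EW^m)^{1/m}\le C(m/d)^{1/2}+o(1/\log n).$$
For large $C_1$, Markov's inequality gives $\Pr(|W|>\eta/2)\le\log^{-7}n$. There are $O(\log^6n)$ statistics, and Lemma A.2 supplies their means. □

Put $K_*=n/(2\pi h_*)$, and let $D_B=\beta_BZ_x+Y(w_B)$ for either version in (7).

**Proposition A.1.** *W.p.a.1, $\hat c_{B(N,i)}=0$ whenever $N<cK_*\Lambda^{-3/2}$, and*
$$\sum_B\hat c_B(|\beta_B|+v_B^{1/2})\le C\Lambda^2R_*^{1/2}.\tag{11}$$
*Moreover, $\sum_B\hat c_BD_B=D^\circ+o_p(R_*^{1/2})$, where $\mathrm E|D^\circ|^2\le\{1+o(1)\}R_*$.*

**Proof.** We work on the events of Lemmas A.5 and A.6. By (4), $\Lambda^{16}\eta\to0$. For large $n$ we have $n^cN_-\le K_*\le N_+$, and (3) and (10) give
$$v_N\asymp R_*K_*/N,\qquad|\beta_{N,i}|\le\{1+o(1)\}Mh_*^{-s}(iN/K_*)^s.\tag{12}$$

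*Step 1: the scales.* Let $t_N=2|\beta_{2N,1}-\beta_{N,1}|^2/v_N$. Define deterministic weights $\pi_N$ from the $t_N$ as in Step (i) of Section 4. The two lemmas give $|\hat t_N-t_N|\le C\eta(1+t_N)$. Hence $|\hat\pi_N-\pi_N|\le C\Lambda\eta$. Both $\hat\pi$ and $\pi$ are supported on the deterministic set $\mathcal N$ of those $N\le N_+$ for which

- $N=N_+$ or $\max_{N'\le\Lambda N}t_{N'}\ge1/(2\Lambda)$, and
- $N=N_-$ or $\max_{N'\le\Lambda N/2}t_{N'}\le3/\Lambda$.

By (12), $t_{N'}\le C(N'/K_*)^{2s+1}$. The first property therefore gives, for $N\in\mathcal N$,
$$N\ge cK_*\Lambda^{-3/2}>N_-,\qquad\sum_{N\in\mathcal N}v_N^{1/2}\le C\Lambda^{3/4}R_*^{1/2}.\tag{13}$$
The second property gives $|\beta_{2N',1}-\beta_{N',1}|\le C(v_{N'}/\Lambda)^{1/2}$ for $N'\le\Lambda N/2$. Use (12) up to the scale $K_*\Lambda^{-1/2}$, and sum these increments beyond it. This yields
$$|\beta_{N',1}|\le C\Lambda^{-1/4}R_*^{1/2}\qquad(N'\le\Lambda N,\ N\in\mathcal N).\tag{14}$$

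*Step 2: stability of the weights.* Fix $N\in\mathcal N$. Put $\delta_i=\beta_{N,i}-\beta_{N,1}$, $\Delta(\alpha)=\sum\alpha_i|\delta_i|^2$ and
$$C_N(\alpha)=\Big|\sum_i\alpha_i\delta_i\Big|^2+v_N(1+|\alpha|^2)+\Lambda^{-2}\{\Delta(\alpha)+2v_N(1-\alpha_1)\}.$$
Expanding the squares and using the two lemmas gives
$$|\hat C_N(\alpha)-C_N(\alpha)|\le C\eta\{v_N+\Delta(\alpha)\}$$
on the simplex. Let $\alpha_N$ be the deterministic minimizer of $C_N$. Both criteria equal $2v_N$ at the first vertex, so
$$\Delta(\hat\alpha_N)+\Delta(\alpha_N)\le C\Lambda^2v_N.$$
Together with (13) and (14), this proves (11).

Since $C_N(\alpha)-v_N|\alpha|^2$ is convex, we also have $|\hat\alpha_N-\alpha_N|^2\le C\eta\Lambda^2$. Two applications of Cauchy–Schwarz give
$$\sum_i|\hat\alpha_{N,i}-\alpha_{N,i}|(|\delta_i|+v_N^{1/2})\le C\Lambda^2\eta^{1/4}v_N^{1/2}.\tag{15}$$

*Step 3: the deterministic risk.* We claim that $C_N(\alpha_N)-v_N\le\{1+o(1)\}R_*$ uniformly on $\mathcal N$.

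First let $N\le K_*\Lambda^{-1/2}$. Let $\alpha_i$ be the mass that the density $f(x)=(1+1/s)(1-x^s)_+$, $x\ge0$, gives to $[(i-1)N/K_*,iN/K_*]$. By (13), the $\Lambda^2$ intervals cover $[0,1]$. By (12), Cauchy–Schwarz and (3),
$$\Big|\sum_i\alpha_i\beta_{N,i}\Big|^2\le\{1+o(1)\}M^2h_*^{-2s}\Big(\int x^sf\Big)^2=\{1+o(1)\}\frac{R_*}{2s+1},$$
$$v_N|\alpha|^2\le\frac{pd}{2K_*}\int f^2=\frac{2sR_*}{2s+1}.$$
Also $\Delta(\alpha)\le CR_*$, $\Lambda^{-2}v_N=o(R_*)$ and $|\beta_{N,1}|^2=o(R_*)$. The claim follows in this case.

Now let $N>K_*\Lambda^{-1/2}$. Take $\alpha$ uniform on $\{1,\dots,A\}$, where $A\ge1$ is the least power of two with $AN\ge K_*\Lambda^{1/4}$. Then $A\le\Lambda$ and $v_N|\alpha|^2=o(R_*)$. If $A=1$, the other terms vanish. If $A>1$, (12) gives $|\beta_{N,i}|^2\le C\Lambda R_*$ for $i\le A$, so the penalty is $o(R_*)$. By (10) and (14),
$$\sum_i\alpha_i\beta_{N,i}=\beta_{AN,1}+o(R_*^{1/2})=o(R_*^{1/2}).$$
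This proves the claim.

Put $D_N^\circ=\sum_i\alpha_{N,i}D_{N,i}$ and $D^\circ=\sum_N\pi_ND_N^\circ$. The claim, (14) and Lemma A.3 give $\mathrm E|D_N^\circ|^2\le\{1+o(1)\}R_*$. By convexity, the same bound holds for $D^\circ$.

*Step 4: replacing the random weights.* With $\bar N=\max\mathcal N$,
$$\sum_B\hat c_BD_B-D^\circ=\sum_{N\in\mathcal N}\hat\pi_N\sum_i(\hat\alpha_{N,i}-\alpha_{N,i})(D_{N,i}-D_{N,1})+\sum_{N\in\mathcal N}(\hat\pi_N-\pi_N)(D_N^\circ-D_{\bar N,1}).$$
By Lemma A.3, $\max_i|D_{N,i}-D_{N,1}|/(|\delta_i|+v_N^{1/2})$ has mean at most $C\Lambda$. By (13) and (15), the first sum is therefore $O_p(\Lambda^4\eta^{1/4}R_*^{1/2})$.

Next, $|\sum_i\alpha_{N,i}\delta_i|^2\le2v_N$, and the increment bound of Step 1 gives $|\beta_{N,1}-\beta_{\bar N,1}|^2\le Cv_N$. Lemma A.3 then yields $\mathrm E|D_N^\circ-D_{\bar N,1}|^2\le Cv_N$. The second sum is thus $O_p(\Lambda^2\eta R_*^{1/2})$. Both sums are $o_p(R_*^{1/2})$. □

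### A.4. Proof of Theorem 2

We first construct Gaussian models in the class. Let $\chi$ be smooth, even, compactly supported and equal to $1$ near $0$, with $(1-|x|^s)_+\le\chi(x)\le1$. Let $h\to\infty$ with $h\le C\sqrt n$. Put
$$\psi_j=\frac1{2\pi}\int\chi(h\omega)\cos(j\omega)\,d\omega\qquad(0<|j|\le n^{3/4}),$$
let $\psi_j=0$ for larger $|j|$, and choose $\psi_0$ so that $\sum\psi_j=1$.

The Fourier transform of $\chi$ decays faster than any power. Hence the transfer function $\hat\psi$ satisfies $|\hat\psi(\omega)-\chi(h\omega)|\le\omega^2/n$ on $[-\pi,\pi]$. Moreover,
$$\|\psi\|_1\le C,\quad\|\psi\|_\infty\le C/h,\quad\sum_j|j|^{1/2}|\psi_j|\le C\sqrt h,\quad|\psi|^2\sim\frac1{2\pi h}\int\chi^2.$$

Let $x_t\sim\mathcal N(0,I_d)$ and $e_t\sim\mathcal N(0,I_p)$ be independent white noises. For a $p\times d$ matrix $\Xi$, set
$$X_t=(X_t',x_t),\qquad X_t'=\theta_0-e_t-\Xi(\psi*x)_t,\qquad g(X_t,\theta)=(\theta-X_t',\,x_t).\tag{16}$$
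Subtracting $\Xi x_t$ from the first block of $g$ normalizes the model. Thus
$$J=I,\qquad|b(\omega)|=|1-\hat\psi(\omega)|\,|\Xi|,\qquad\tilde\theta=\bar X'+\Xi\bar x.$$
Suppose that $|\Xi|\le M'h^{-s}$ for a fixed $M'<M$. Then $|b(\omega)|\le M|\omega|^s$ for large $n$, and $|\Xi|\sqrt h\to0$. The series is Gaussian and $2n^{3/4}$-dependent. It therefore satisfies (A.1)–(A.6), with $\check\theta=\bar X'$.

Take $h=h_*$ and a small $\delta>0$. Choose $\chi$ with $\int\chi^2\le(1+\delta)4s^2/\{(s+1)(2s+1)\}$. Give $\theta_0$ the prior $\mathcal N(0,nI)$. Give the entries of $\Xi$ independent $\mathcal N(0,\varsigma^2)$ priors, where $pd\varsigma^2=M^2h^{-2s}/(1+\delta)$. Since $d\to\infty$, the model lies in the class with prior probability tending to one.

Reveal the whole sequence $(x_t)$ to the statistician. The rows of $\Xi$ have independent Gaussian posteriors with a common covariance matrix. That matrix is at least $(\varsigma^{-2}I+W)^{-1}$, where $W=\sum_{t=1}^n(\psi*x)_t(\psi*x)_t^\top$. Since $d=o(n/h)$, (9) and a net give $\|W\|\le\{1+o_p(1)\}n|\psi|^2$. Also $n|\bar x|^2/d\to1$ in probability.

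The posterior law of $\sqrt n\tilde\theta$ is therefore spherical Gaussian, with total variance at least
$$\{1-o_p(1)\}\frac{pd}{\varsigma^{-2}+n|\psi|^2}\ge\frac{1-o_p(1)}{1+\delta}\Big(\frac{h^{2s}}{M^2}+\frac{2sh^{2s}}{M^2}\Big)^{-1}=\frac{1-o_p(1)}{1+\delta}R_*.$$
By Anderson's inequality, the posterior truncated loss is minimized at the posterior mean. The limit inferior of the Bayes risk is thus at least $\mathrm E\min[\chi_p^2/\{p(1+\delta)\},z]$, where $\chi^2_p$ is a chi-squared variable. Models outside the class contribute $o(1)$, because the loss is bounded. Letting $z\to\infty$ and $\delta\to0$ proves the first bound.

For the second, let $\theta_\Xi$ be the posterior mean of $\theta_0$ given $\Xi$. It equals $(\bar X'+\Xi\tilde x)/(1+n^{-2})$, where $\tilde x$ is the sample mean of $\psi*x$. For each $\Xi$, averaging over $\theta_0$ gives
$$n\mathrm E|\hat\theta-\theta_0|^2=p/(1+n^{-2})+n\mathrm E|\hat\theta-\theta_\Xi|^2.$$
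Since $n|\tilde x|^2/d\to1$ in probability, the preceding argument applies with $\theta_\Xi$ in place of $\tilde\theta$. Truncating the last loss and averaging over those $\Xi$ that lie in the class gives the result. □

### A.5. Proofs of Theorems 3 and 5

For Theorem 3, let $N_0$ be the smallest scale allowed by Proposition A.1. Consider the bands $B(N_0,i)$ with $i\le\Lambda^2$, together with the bands $B(N,i)$ with $N_0<N\le N_+$ and $\Lambda^2/2<i\le\Lambda^2$. These deterministic bands are disjoint. W.p.a.1, $\hat w$ is supported on their union and constant on each of them.

Since $r\le n^{1/6-\varepsilon}$, this family satisfies the hypotheses of Lemma A.4, with $\sigma^2\lesssim R_*$. By (10) and Lemma A.2, the deterministic matrix $\mathrm ES_{ex}(w_B)-\beta_B$ has norm at most $n^{-c}(|\beta_B|+v_B^{1/2})$. Its product with $Z_x$ obeys the same bound in the sense of $\prec$. Using (11), we get $|S_{ex}(\hat w)|\prec R_*^{1/2}$ and
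$$\sqrt n(\hat\theta-\tilde\theta)=\sum_B\hat c_BD_B+o_p(R_*^{1/2}),\tag{17}$$
with the first version in (7). Proposition A.1 now gives (5).

For Theorem 5, expand $g(X_t,\check\theta_l)$ around $\theta_0$. Since $\hat A_B^{H_l}G=I+O_\prec\{(r/n)^{1/2}\}$,
$$\sqrt n(\hat\theta^{\rm cf}-\theta_0)=-\sum_B\hat c_B\sum_l\hat A_B^{H_l}Z_l+O_\prec\{(r/n)^{1/2}\},$$
and $r/n\le n^{-c}R_*$.

Let $E_{B,l}$ be the remainder in Lemma A.5. It depends only on the observations in $H_l$. By (A.5), the joint law of the observations in $H_l$ and in $I_l$ is within $3C_0/\log^2n$, in total variation, of the product of the two marginal laws. Under the product law, the conditional second moment of $E_{B,l}Z_l$ is at most $C|E_{B,l}|^2$.

Chebyshev's inequality and a union bound give $|E_{B,l}Z_l|\le n^{-c}v_B^{1/2}$ for all $B$ and $l$, w.p.a.1. By (11), the expansion (17) holds for $\hat\theta^{\rm cf}$ with the second version in (7). Proposition A.1 completes the proof. □

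### A.6. Proof of Theorem 4

Use the models (16) with $\theta_0=0$ and a fixed $\chi$ equal to $1$ on $[-1,1]$. Let $P_0$ correspond to $\Xi=0$. For $s\in[1,3/2]$, let $P_s$ use the filter $\psi_s$ with bandwidth $h_s=(n/\log\log n)^{1/(2s+1)}$, and let the only nonzero entry of $\Xi$ be $\Xi_{11}=\vartheta_s=c_1h_s^{-s}$. Here $c_1<M$ is small. For large $n$, $P_0\in\mathcal P_n(2,M)$ and $P_s\in\mathcal P_n(s,M)$. Moreover, $\vartheta_s\ge n^{-3/8}$ and $R_*(s,M)=o(\vartheta_s^2)$.

Suppose that an estimator as in the theorem exists. Under $P_0$,
$$\sqrt n|\hat\theta-\bar X'|=O_p\{(d/n)^{2/5}\}.$$
Under $P_s$, the same statistic equals $\vartheta_s\{|\mathcal N(0,1)|+o_p(1)\}$. The event that it exceeds $n^{-0.39}$ therefore has probability tending to $0$ under $P_0$ and to $1$ under each $P_s$. By dominated convergence, its probability also tends to $1$ under the uniform mixture $\bar P$ of the $P_s$.

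We show that $\bar P$ and $P_0$ in fact merge in total variation, even when all the $x_t$ are observed. Let $\mathcal L_s=dP_s/dP_0$, and let $x^1$ be the first coordinate series of $x$. Integrating out the $e_t$ gives
$$\mathrm E_0(\mathcal L_s\mathcal L_{s'})=\mathrm E\exp\Big\{\vartheta_s\vartheta_{s'}\sum_{t=1}^n(\psi_s*x^1)_t(\psi_{s'}*x^1)_t\Big\}.$$
The exponent is a Gaussian quadratic form. Its symmetric matrix $A$ satisfies $|A|\le C\vartheta_s\vartheta_{s'}(n/h_s)^{1/2}\to0$, uniformly in $s$ and $s'$. The expectation is thus $\det(I-2A)^{-1/2}=\exp\{\mathrm{tr}A+o(1)\}$. For small $c_1$,
$$|\mathrm{tr}A|=n\vartheta_s\vartheta_{s'}|\langle\psi_s,\psi_{s'}\rangle|\le Cc_1^2(\log\log n)\Big\{\frac{\min(h_s,h_{s'})}{\max(h_s,h_{s'})}\Big\}^{1/2}\le\tfrac12(\log\log n)\,n^{-c|s-s'|}.$$

Pairs with $|s-s'|\le(\log n)^{-3/4}$ contribute $O\{(\log n)^{-1/4}\}$ to $\mathrm E_0(d\bar P/dP_0)^2$. For all other pairs, $\mathrm{tr}A\to0$ uniformly. Hence $\mathrm E_0(d\bar P/dP_0)^2\to1$, and the total variation distance tends to zero. This contradicts the existence of the test. □
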